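# Sharp Bounds for Online Facility Location with Multiple Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location with multiple advice, an algorithm receives several sets of suggested facilities before the first client arrives. For uniform opening costs, we determine how well it can compete with them in the worst case. With $m$ suggested facilities, the optimal competitive ratio is $\frac12\log_2 m+O(1)$ for randomized algorithms and $\log_2 m+O(1)$ for deterministic ones. The same holds against the best of $m$ advice sets of arbitrary sizes, each opened in full. When a bound $n$ on the number of clients is known, we find the optimal ratio up to a factor $1+o(1)$ as $m,n\to\infty$. For randomized algorithms it follows a piecewise linear curve with infinitely many breakpoints. The lower bounds hold on the real line, and the matching algorithms work in every metric space.

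## 1 Introduction

Online facility location is a basic model of clustering with irrevocable decisions. Clients arrive one at a time and must be assigned at once to an open facility. The algorithm pays for each facility it opens and for the distance of each assignment. With $n$ clients the optimal competitive ratio is $\Theta(L)$, where $L:=\log n/\log\log n$ [Meyerson, 2001, Fotakis, 2008].

Almanza et al. [2021] supply the algorithm with advice sets $\mathcal S_1,\dots,\mathcal S_k$, whose union $\mathcal S$ has $m$ points. Their algorithm TAKEHEED pays $O(\log m)\cdot\mathrm{OPT}(\mathcal S)$, where $\mathrm{OPT}(\mathcal S)$ is the optimum with facilities in $\mathcal S$. They prove a lower bound of $\Omega(\log m/\log\log m)$. They also give two variants. WARY adds the guarantee $O(L)\cdot\mathrm{OPT}$, and BUCKETHEED is insensitive to large, useless advice sets. In this paper we ask how far each of these three guarantees can be improved.

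For the first, the optimal ratio over inputs of any length is
$$\tfrac12\log m+O(1)\ \text{ (randomized)},\qquad \log m+O(1)\ \text{ (deterministic)}.$$
With $k$ in place of $m$, these are also the optimal ratios against the cheapest advice set opened in full, however large the sets are.

Our main result concerns inputs of at most $n$ clients, with $n$ known. Let $\varphi$ be the piecewise linear function whose graph joins the points $(\log b,\,1-1/b)$ for $b=1,2,3,\dots$. As $m,n\to\infty$, the optimal randomized ratio is
$$(1+o(1))\cdot L\cdot\varphi\!\left(\frac{\log m}{L}\right).$$
Thus the minimum of a bound in $m$ and a bound in $n$, which is the form of WARY's guarantee, is not the right answer even with the best constants. At $m=4^L$, for example, both one-parameter bounds are asymptotic to $L$, while the true ratio is asymptotic to $3L/4$. For deterministic algorithms the answer is a minimum, namely $(1+o(1))\min\{\log m,L\}$. Robustness costs nothing to first order: one randomized algorithm attains both the curve against $\mathrm{OPT}(\mathcal S)$ and the optimal ratio $(1+o(1))L$ against $\mathrm{OPT}$.

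Finally, suppose we want ratio $\rho_i\ge1$ against $\mathrm{OPT}(\mathcal S_i)$ for all $i$ at once, on inputs of any length. In the worst case over sets of the given sizes, this requires the Kraft inequality
$$\sum_i|\mathcal S_i|\,4^{-\rho_i}<1.$$
Conversely, the inequality suffices for ratios $(1+\varepsilon)\rho_i+O(1/\varepsilon)$. For deterministic algorithms, 4 is replaced by 2. A special case is the guarantee of BUCKETHEED without its $\log\log n$ factor.

The hard instances are trees drawn on a line, with suitably chosen degrees and depths. Most of the work lies in showing that no metric space is harder. We avoid tree embeddings and their distortion. Instead, we group only those small balls that carry a large share of the advice. Few such balls can be disjoint, so they form groups of small diameter and none has to be cut.

**Related Work.** We describe the closest results and the ideas we borrow.

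*Online facility location.* Our randomized algorithm decides when to open by the rule of Meyerson [2001], with a rescaled probability as in Kaplan et al. [2023]. The deterministic one accumulates the cost of nearby clients, following Fotakis [2008]. Our instances adapt Fotakis's binary tree. Measured by its number of leaves, that tree already yields $\Omega(\log m)$, so we do not claim the order of magnitude as new.

*Facility location with learned advice.* Anand et al. [2022] obtain a fractional $O(\log k)$-competitive algorithm when each client brings $k$ suggestions. The online rounding of Lattanzi et al. [2026] makes it integral for uniform costs. These results do not determine leading constants. They allow the advice to change over time, which our upper bounds do not. Jiang et al. [2022] and Fotakis et al. [2025] study a single prediction per client.

*Experts and information theory.* With a perfect expert among $m$, the optimal mistake bounds are about $\log m$ for deterministic learners and $\frac12\log m$ for randomized ones [Littlestone, 1988, Cesa-Bianchi et al., 1997, Brânzei and Peres, 2019, Filmus et al., 2023]. Our logarithmic potential and our use of a random walk on an unbalanced tree come from this literature. The function $\varphi$ is known as the largest probability of a wrong optimal guess at a given conditional entropy [Feder and Merhav, 1994].

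## 2 Preliminaries

Clients $\mathcal P$ arrive online in a metric space $(X,d)$, and facilities may be opened anywhere in $X$. We rescale so that each facility costs 1. For finite nonempty $C\subseteq X$, let
$$\mathrm{SERV}(C):=\sum_{p\in\mathcal P}d(p,C),\qquad \mathrm{COST}(C):=|C|+\mathrm{SERV}(C).$$
Let $\mathrm{OPT}(Y):=\inf_{C\subseteq Y}\mathrm{COST}(C)$ and $\mathrm{OPT}:=\mathrm{OPT}(X)$. The advice sets are finite, nonempty and given in advance. Balls $B(x,r)$ are closed, logarithms are binary, and $\log^+:=\max\{0,\log\}$.

A *benchmark of size $m$* is either of the following:

- $\mathrm{OPT}(\mathcal S)$, where $|\mathcal S|\le m$;
- $\min_i\mathrm{COST}(\mathcal S_i)$, where $k\le m$.

An algorithm has *ratio* $\rho$ if its expected cost is at most $\rho$ times the benchmark on every fixed input. The notation $o(1)$ refers to $\min\{m,n\}\to\infty$.

For an integer $b\ge1$, let $\ell_b(\xi)=\alpha_b+\beta_b\xi$ be the line that agrees with $\varphi$ on $[\log b,\log(b+1)]$. In particular, $\ell_1(\xi)=\xi/2$.

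**Fact 2.1.** *We have $0\le\alpha_b\le1$ and $\ell_b(\log 4b)\ge1$. Moreover, $\ell_b(\log j)\ge1-1/j$ for every integer $j\ge1$.*

*Proof.* The function $\varphi$ interpolates the concave function $1-2^{-\xi}$. Hence it is concave, and $\ell_b\ge\varphi$ on $[0,\infty)$. This gives $\alpha_b\ge0$ and the last claim. Also $\alpha_b\le\ell_b(\log b)\le1$. Since $(1+1/b)^{b+1}\le4$,
$$\beta_b=\frac1{b(b+1)\log(1+1/b)}\ge\frac1{2b}.$$
Therefore $\ell_b(\log4b)=1-1/b+2\beta_b\ge1$. ∎

## 3 The Online Algorithm and Its Analysis

We first state the guarantees that the lower bounds of Section 4 will match. They hold in every metric space.

**Theorem 3.1.** *Fix either benchmark of size $m$.*

*(i) There is a randomized algorithm with ratio $\frac12\log m+267$, and a deterministic one with ratio $\log m+O(1)$.*

*(ii) Given a bound $n$ on the number of clients, there is a randomized algorithm with ratio $(1+o(1))L\varphi(\log m/L)$, and a deterministic one with ratio $(1+o(1))\min\{\log m,L\}$.*

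**Theorem 3.2.** *Let $|\mathcal S|\le m$. Given a bound $n$ on the number of clients, there is a randomized algorithm with expected cost at most*
$$(1+o(1))\min\left\{L\,\varphi\!\left(\frac{\log m}L\right)\mathrm{OPT}(\mathcal S),\ L\cdot\mathrm{OPT}\right\}.$$

**Theorem 3.3.** *Let $0<\varepsilon\le1$ and $\sum_i|\mathcal S_i|4^{-\rho_i}\le1$. There is a randomized algorithm with expected cost at most $((1+\varepsilon)\rho_i+O(1/\varepsilon))\,\mathrm{OPT}(\mathcal S_i)$ for every $i$. If $\sum_i|\mathcal S_i|2^{-\rho_i}\le1$, there is a deterministic one.*

One may always take $\rho_i=\frac12\log(k|\mathcal S_i|)$ in the randomized case.

All three theorems come from one algorithm, ZOOM. Its parameters are an integer $b\ge1$, numbers $\delta>0$ and $0<\eta\le1/(128b)$, and positive weights $w$ on $\mathcal S$ with $w(\mathcal S)\le1$. We write $\gamma:=64b\eta\le\frac12$ and $(\alpha,\beta):=(\alpha_b,\beta_b)$. The set $\mathcal F$ of open facilities is initially empty, and $d(p,\emptyset)=\infty$.

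---
**Algorithm 1** ZOOM, on the arrival of client $p$

1. Let $r_p:=\min\{d(p,\mathcal F),\delta\}$ and $A_p:=\mathcal S\cap B(p,\eta r_p)$.
2. With probability $r_p/\delta$, the client *fires*: open GUESS$(A_p)$ if $A_p\ne\emptyset$, and open $p$ otherwise.
3. Assign $p$ to a closest open facility.

---
**Algorithm 2** GUESS$(A)$, for nonempty $A\subseteq\mathcal S$

1. If $|A|=1$, return its point. Otherwise let $D:=\operatorname{diam}A$.
2. A *heavy ball* is a set $A\cap B(y,4\eta D)$, with $y\in A$, of weight greater than $w(A)/(4b)$. If there is none, return any point of $A$.
3. Form the intersection graph of the heavy balls. A *part* is the union of the balls in a connected component.
4. Choose a random part, giving each part $U$ probability at least $1-\ell_b\big(\log\frac{w(A)}{w(U)}\big)$. Return GUESS of the chosen part.

---

Appendix A shows that GUESS is well defined. The deterministic version of ZOOM is in Appendix E.

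### 3.1 Algorithm Analysis

We list the steps here and prove them in the Supplementary Material. Throughout, $C$ is a finite nonempty solution against which we compare.

**Notation 3.1.** *A client $p$ is* near *a point $c$ if $d(p,c)\le\eta r_p/2$. Let $T_\theta(C)$ count the firing clients with $d(p,C)\le\theta r_p$, and let $T(C):=T_{\eta/2}(C)$.*

Firings far from $C$ are paid for by its service cost.

**Lemma 3.4.** *For every $C\subseteq X$ and $\theta>0$, the expected cost of* ZOOM *is at most*
$$(1+\delta)\left(\mathbb E\,T_\theta(C)+\frac{\mathrm{SERV}(C)}{\theta\delta}\right).$$

A firing near $c\in\mathcal S$ makes progress in two ways. It reduces the distance from $c$ to $\mathcal F$, and it reduces the weight of the suggestions that could be confused with $c$. The line $\ell_b$ fixes the rate of exchange between the two. Given $c\in\mathcal S$ and $\tau>0$, define, for $s\ge0$ and $c\in Z\subseteq\mathcal S$,
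$$\Phi(s,Z):=\begin{cases}0&\text{if }s\le\tau,\\[2pt] 1+\alpha\dfrac{\log(s/\tau)}{\log(1/\gamma)}+\beta\log\dfrac{w(Z)}{w(c)}&\text{if }s>\tau.\end{cases}$$
This function is nondecreasing in both arguments. The next lemma is the core of the analysis.

**Lemma 3.5.** *Let $c\in A$, $s>\tau$ and $\operatorname{diam}A\le\gamma s$. Then $x=$* GUESS$(A)$ *satisfies*
$$\mathbb E\,\Phi\big(d(c,x),\,A\cap B(c,4\eta\, d(c,x))\big)\le\Phi(s,A)-1.$$

Two further lemmas remove the dependence on the sizes of the advice sets.

**Lemma 3.6.** *If $Z\subseteq A$ and $w(Z)\ge(1-\frac1{4b})w(A)$, then every output $x$ of* GUESS$(A)$ *satisfies $d(x,Z)\le\operatorname{diam}(Z)/(4\eta)$.*

**Lemma 3.7.** *For every $u>0$, at most $5b/u$ firing clients have $w(A_p)\ge u$.*

We can now count the firings near a solution.

**Lemma 3.8.** *Suppose there are at most $n$ clients.*

*(a) For every $C\subseteq X$,*
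$$\mathbb E\,T(C)\le|C|\left(5+\frac{\log n}{\log(1/(2\eta))}\right).$$

*(b) For every $C\subseteq\mathcal S$,*
$$\mathbb E\,T(C)\le\sum_{c\in C}\left(5b+6+\alpha\frac{\log n}{\log(1/\gamma)}+\beta\log^+\frac1{|C|\,w(c)}\right).$$

The theorems follow by choosing the parameters (Appendices C–E).

## 4 Lower Bounds

The following bounds hold on the real line, even for algorithms that may open facilities anywhere. Their proofs are in Appendix F.

**Theorem 4.1.** *Consider either benchmark of size $m$, in the worst case over advice consisting of singletons.*

*(i) On inputs of unrestricted length, no randomized algorithm has ratio below $1+\frac12\lfloor\log m\rfloor$, and no deterministic algorithm has ratio below $1+\lfloor\log m\rfloor$.*

*(ii) On inputs of at most $n$ clients, with $n$ known, the corresponding bounds are $(1-o(1))L\varphi(\log m/L)$ and $(1-o(1))\min\{\log m,L\}$.*

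*Moreover, whatever the advice, no randomized algorithm has ratio below $(1-o(1))L$ against $\mathrm{OPT}$ on inputs of at most $n$ clients.*

**Theorem 4.2.** *Let $s_1,\dots,s_k$ be positive integers and $\rho_1,\dots,\rho_k\ge1$. If $\sum_is_i4^{-\rho_i}\ge1$, there are advice sets with $|\mathcal S_i|=s_i$ for which no randomized algorithm has expected cost at most $\min_i\rho_i\mathrm{OPT}(\mathcal S_i)$ on all inputs. If $\sum_is_i2^{-\rho_i}\ge1$, the same holds for deterministic algorithms.*

Both theorems use the following construction.

**Lemma 4.3.** *Take a rooted tree of height $h$ with at most $a\ge2$ children per node, and an integer $\Lambda\ge2a$. Its leaves $v$ can be given distinct points $z_v\in\mathbb R$ and inputs $\mathcal P_v$ with the following properties.*

*(a) $\mathcal P_v$ has at most $4\Lambda^h$ clients, and on this input $\mathrm{COST}(\{z_v\})\le1+2ah/\Lambda$.*

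*(b) Let $v_0,\dots,v_e$ be a walk from the root to a leaf that always moves to a uniformly random child. Let $\deg v$ be the number of children of $v$. Every algorithm has expected cost at least $1+\mathbb E\sum_{j<e}(1-1/\deg v_j)$ on $\mathcal P_{v_e}$.*

*(c) If every internal node has at least two children, then every deterministic algorithm pays at least $1+\operatorname{depth}(v)$ on some $\mathcal P_v$.*

This explains the shape of $\varphi$. The number of clients allows about $L$ levels. A level of degree $b$ uses $\log b$ of the adversary's $\log m$ bits, and forces an expected cost of $1-1/b$. The best tree mixes two consecutive degrees.

## 5 Conclusion

For uniform costs and advice fixed in advance, we have determined the leading terms of the three guarantees of Almanza et al. [2021]. Our bounds are asymptotic: we have not optimized the additive constants or run experiments. We leave open whether the same leading terms hold with non-uniform opening costs, or with advice that arrives together with the clients.

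# Supplementary Material

## A Properties of GUESS

**Lemma A.1.** *Every part has diameter at most $\gamma D$, and the distribution required in line 4 exists.*

*Proof.* Fewer than $4b$ heavy balls can be pairwise disjoint. On a shortest path in the intersection graph, the balls in odd positions are pairwise disjoint. Such a path therefore has fewer than $8b$ balls, each of diameter at most $8\eta D$. This proves the first claim. In particular, parts are proper subsets of $A$, and the recursion ends.

Suppose that $j\ge1$ parts require positive probability, and let $u_1,\dots,u_j$ be their weights divided by $w(A)$. Parts are disjoint, so $\sum_i u_i\le1$. By the AM–GM inequality, the average of the numbers $\log(1/u_i)$ is at least $\log j$. By Fact 2.1, the required probabilities sum to at most $j(1-\ell_b(\log j))\le1$. The remaining probability can be given to any part. ∎

PROOF OF LEMMA 3.5. We use induction on $|A|$. Let $D=\operatorname{diam}A$. If $D\le\tau$, the left side is 0 and $\Phi(s,A)\ge1$. This covers $|A|=1$.

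Otherwise, let $Z:=A\cap B(c,4\eta D)$. Let $U$ be the part containing $Z$ if $Z$ is heavy, and let $U:=Z$ if it is not. Put $\lambda:=\ell_b(\log(w(A)/w(U)))$. Since $\tau<D\le\gamma s$,
$$\Phi(D,U)\le\Phi(s,A)-\alpha-\beta\log\frac{w(A)}{w(U)}=\Phi(s,A)-\lambda.$$
Every output has $d(c,x)\le D$, and $Z\subseteq U\subseteq A$. Hence
$$A\cap B(c,4\eta\, d(c,x))=U\cap B(c,4\eta\, d(c,x)).\tag{1}$$
The random variable in the lemma is thus always at most $\Phi(D,U)$.

If $Z$ is not heavy, then $\lambda\ge\ell_b(\log4b)\ge1$ and we are done. If $Z$ is heavy, GUESS chooses $U$ with probability at least $1-\lambda$. Lemma A.1 allows us to apply the induction hypothesis to $U$, with $D$ in place of $s$. By (1), the expectation conditioned on choosing $U$ is at most $\Phi(D,U)-1$. The overall expectation is therefore at most
$$\Phi(D,U)-(1-\lambda)\le\Phi(s,A)-1.\qquad∎$$

PROOF OF LEMMA 3.6. We again use induction on $|A|$, the case $|A|=1$ being trivial. If $\operatorname{diam}Z>4\eta D$, the claim follows from $d(x,Z)\le D$.

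Otherwise $Z$ lies in a heavy ball, and hence in a part $U$. The rest of $A$ has weight at most $w(A)/(4b)$, so there is no other part. Thus $x$ is an output of GUESS$(U)$. Since $w(Z)\ge(1-\frac1{4b})w(U)$, the induction hypothesis applies. ∎

## B Counting the Firings

PROOF OF LEMMA 3.4. Client $p$ has service cost at most $r_p$. Indeed, either $d(p,\mathcal F)=r_p$, or $r_p=\delta$ and $p$ certainly fires. Given the past, the expected total cost of $p$ is therefore at most $1+\delta$ times its probability of firing. If $d(p,C)>\theta r_p$, this probability is less than $d(p,C)/(\theta\delta)$. Summing over the clients proves the claim. ∎

PROOF OF LEMMA 3.7. Insert the sets $A_p$ of these clients one at a time, *in reverse order of arrival*. We track the connected components of their intersection graph, identifying each component with its union. We maintain the invariant that a component whose earliest client is $q$ lies in $B(q,\frac32\eta r_q)$.

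Consider the insertion of $A_p$, and let $x\in A_p$ be the facility that $p$ opened. Let $Z$ be an existing component that meets $A_p$, with earliest client $q$. Since $x$ was open when $q$ arrived,
$$0<r_q\le d(q,x)\le\tfrac32\eta r_q+2\eta r_p.$$
So $r_q\le3\eta r_p$, and $\operatorname{diam}Z\le3\eta r_q\le\eta r_p/2$. This preserves the invariant. Furthermore,
$$d(x,Z)\ge(1-\tfrac32\eta)r_q>\tfrac34r_q\ge\frac{\operatorname{diam}Z}{4\eta}.$$
Lemma 3.6, applied to $Z\cap A_p$, gives $w(Z\cap A_p)<(1-\frac1{4b})w(A_p)$.

Thus an insertion that meets at most one component adds at least $u/(4b)$ to the covered weight. There are at most $4b/u$ such insertions.

Every other insertion reduces the number of components. That number grows, by one, only when the inserted set meets no component. Such an insertion adds weight at least $u$, so it happens at most $1/u$ times. The total is at most $(4b+1)/u\le5b/u$. ∎

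PROOF OF LEMMA 3.8. Call a firing *small* if $r_p\le2\delta/n$. The expected number of small firings is at most 2. For later use, we rely only on the weaker bound 4.

*(a)* Suppose $p$ fires, $q$ arrives later, and both are near $c$. The facility opened by $p$ is within $\frac32\eta r_p$ of $c$. Thus $r_q\le\frac12\eta r_q+\frac32\eta r_p$, which gives
$$r_q\le2\eta r_p.\tag{2}$$
Hence at most $1+\log n/\log(1/(2\eta))$ firings near $c$ have $r_p\in(2\delta/n,\delta]$. Sum over $c\in C$ and add the small firings.

*(b)* Let $t=|C|$. By Lemma 3.7, at most $5bt$ firings have $w(A_p)\ge1/t$. Fix $c\in C$. Call a firing *counted* if it is near $c$, is not small, and has $w(A_p)<1/t$.

Set $\tau:=\delta/n$, and track the quantities
$$\Delta:=\min\{d(c,\mathcal F),\delta\},\qquad N:=\mathcal S\cap B(c,4\eta\Delta),\qquad\Psi:=\Phi(\Delta,N).$$
The potential $\Psi$ is nonnegative and never increases.

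Just before a counted firing, $|\Delta-r_p|\le d(p,c)\le\eta r_p/2$, so $\Delta\ge r_p/2>\tau$. It follows that
$$c\in A_p\subseteq N\qquad\text{and}\qquad\operatorname{diam}A_p\le4\eta\Delta\le\gamma\Delta.$$
The new facility $x$ has $d(c,x)\le\frac32\eta r_p$, so $B(c,4\eta\, d(c,x))\subseteq B(p,\eta r_p)$. The updated quantities therefore satisfy
$$\Delta'\le d(c,x),\qquad N'\subseteq A_p\cap B(c,4\eta\, d(c,x)).\tag{3}$$
Apply Lemma 3.5 with $A=A_p$ and $s=\Delta$. It shows that, conditioned on the past and on the firing, $\Psi$ drops by at least 1 in expectation.

By (3), after the first counted firing we have $w(N)<1/t$, and so
$$\Psi\le M:=1+\alpha\frac{\log n}{\log(1/\gamma)}+\beta\log^+\frac1{t\,w(c)}.$$
The later drops of $\Psi$ total at most $M$. The expected number of counted firings is thus at most $1+M$. Summing over $c$ and adding $5bt+4$ proves the claim. ∎

## C Proofs of Theorems 3.1 and 3.3: The Randomized Case

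PROOF OF THEOREM 3.1. For the benchmark $\mathrm{OPT}(\mathcal S)$, take $w(c)=1/|\mathcal S|$. For $\min_i\mathrm{COST}(\mathcal S_i)$, take
$$w(c)=\sum_{i:\,c\in\mathcal S_i}\frac1{k|\mathcal S_i|}.$$
In both cases the benchmark equals $\mathrm{COST}(C)$ for a set $C\subseteq\mathcal S$ with $|C|w(c)\ge1/m$ for all $c\in C$. By Lemma 3.4, a bound $\mathbb E\,T(C)\le H|C|$ gives the ratio
$$(1+\delta)\max\left\{H,\frac2{\eta\delta}\right\}.\tag{4}$$

*(i)* Take $b=1$ and $\eta=1/128$. Since $\alpha_1=0$, Lemma 3.8(b) gives $H=11+\frac12\log m$ for inputs of any length. With $\delta=256/H$, the ratio (4) is $H+256$.

*(ii)* Fix $0<\varepsilon<1/2$, and put $\delta=\varepsilon$ and $\xi=\log m/L$.

**Case 1: $\xi\le\varepsilon$.** Take $b=1$ and $\eta=1/128$. As $m\to\infty$, the ratio (4) is $(1+\varepsilon+o(1))\frac12\log m$. In this range, $\frac12\log m=L\varphi(\xi)$.

**Case 2: $\xi>\varepsilon$.** Take $b=\min\{\lfloor2^\xi\rfloor,\lceil1/\varepsilon\rceil\}$ and $\eta=(\log L)^2/L$, which is admissible for large $n$. Then
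$$\frac{\log n}{\log(1/\gamma)}=(1+o(1))L,\qquad\frac2{\eta\delta}=o(L),\qquad L\varphi(\xi)\ge\frac{\varepsilon L}2.$$
If $b=\lfloor2^\xi\rfloor$, Lemma 3.8(b) gives $H=L\ell_b(\xi)+o(L)=(1+o(1))L\varphi(\xi)$. Otherwise $\varphi(\xi)\ge1-\varepsilon$, and Lemma 3.8(a) gives $H=(1+o(1))L$.

In all cases the ratio is at most $(1+O(\varepsilon)+o(1))L\varphi(\xi)$, uniformly in $\xi$. Letting $\varepsilon$ tend to 0 sufficiently slowly completes the proof. ∎

PROOF OF THEOREM 3.3. Take $b=1$, $\eta=1/128$, $\delta=\varepsilon$ and $w(c)=\sum_{i:\,c\in\mathcal S_i}4^{-\rho_i}$. The hypothesis gives $w(\mathcal S)\le1$. For every $C\subseteq\mathcal S_i$, Lemma 3.8(b) gives $H=11+\rho_i$. Now apply (4). ∎

## D Robustness

PROOF OF THEOREM 3.2. We use the algorithm of Theorem 3.1(ii) with uniform weights, and compare it with an arbitrary finite $C\subseteq X$. In Case 2, Lemmas 3.4 and 3.8(a) already bound its expected cost by $(1+\varepsilon+o(1))L\cdot\mathrm{COST}(C)$.

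In Case 1, let $\theta=(\log L)^2/L$, so that $\theta\le\eta/4$ for large $n$. For $c\in C$, let $c'$ be a closest point of $\mathcal S$, and let $C':=\{c':c\in C\}$. Consider the firings with $d(p,c)\le\theta r_p$ that are not small. They are of three kinds.

- *$A_p$ is empty.* Then $p$ itself is opened. Any later such client $q$ has $r_q\le\theta r_q+\theta r_p$, so $r_q\le2\theta r_p$. There are at most $1+\log n/\log(1/(2\theta))=(1+o(1))L$ such firings.
- *$p$ is near $c'$.* These firings are included in $T(C')$.
- *$A_p$ is nonempty and $p$ is not near $c'$.* Then $\eta r_p/4<d(c,c')\le2\eta r_p$. This determines $r_p$ within a factor of 8. By (2), there is at most one such firing.

Lemma 3.8(b) gives $\mathbb E\,T(C')\le|C|(11+\varepsilon L/2)$. Hence
$$\mathbb E\,T_\theta(C)\le(1+\varepsilon/2+o(1))L\,|C|.$$
Since $1/(\theta\delta)=o(L)$, Lemma 3.4 bounds the expected cost by $(1+O(\varepsilon)+o(1))L\cdot\mathrm{COST}(C)$. Let $\varepsilon\to0$ as before. ∎

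## E The Deterministic Algorithm

We take $b=1$ and replace the two random choices of ZOOM.

**Where to open.** Replace GUESS$(A)$ by a point $x\in A$ that minimizes the radius $R$ needed for $w(A\cap B(x,R))>w(A)/2$. This is the metric median of Nemirovski and Yudin [1983], in the form used by Hsu and Sabato [2016]. Fotakis [2008] uses a similar rule.

If $Z\subseteq A$ has more than half the weight of $A$, then $R\le\operatorname{diam}Z$ and $Z$ meets $B(x,R)$. So $d(x,Z)\le\operatorname{diam}Z$, and Lemma 3.6 holds.

For $c\in A\setminus\{x\}$, the set $Z=A\cap B(c,4\eta\, d(c,x))$ satisfies $d(x,Z)\ge(1-4\eta)d(c,x)>\operatorname{diam}Z$. Thus $w(Z)\le w(A)/2$. Lemma 3.5 therefore holds with $(\alpha,\beta)=(0,1)$; when $c=x$ its left side is 0.

**When to open.** Let $\sigma_j:=\delta2^{-j}$. A client with $r_p\in(\sigma_j/2,\sigma_j]$ has *level* $j$, and on arrival becomes *pending* with *credit* $r_p$. Clients with $r_p=0$ are simply served.

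Client $p$ fires if the pending clients of its level in $B(p,\eta r_p/4)$ have total credit at least $\delta$. We then *discharge* a subset of them that contains $p$ and has total credit in $[\delta,2\delta)$. These clients stop being pending. Such a subset exists because each credit is at most $\delta$.

A client with $r_p=\delta$ always fires, so service costs are still at most $r_p$. A small firing discharges only credits of size at most $4\delta/n$, so there are at most 4 small firings. The proofs of Lemmas 3.7 and 3.8 now apply unchanged, with $(\alpha,\beta)=(0,1)$. It remains to replace Lemma 3.4.

**Lemma E.1.** *Let $g:=\lceil\log(512/\eta)\rceil$. For every $C\subseteq X$, the deterministic algorithm pays at most*
$$(1+4g\delta)\left(T(C)+|C|+\frac{16\,\mathrm{SERV}(C)}{\eta\delta}\right).$$

*Proof.* Let $T$ be the total number of firings. Suppose $p$ fires and is near no point of $C$. Every client $q$ that it discharges has $d(q,C)>\eta r_p/4>\eta r_q/8$. Hence
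$$T\le T(C)+\frac{8\,\mathrm{SERV}(C)}{\eta\delta}.\tag{5}$$
The service cost is at most the total credit, and at most $2\delta T$ credit is discharged. We now bound the credit pending at the end.

Put $s_j:=\eta\sigma_j/64$. Over all levels $j$, the pending clients of level $j$ with $d(q,C)>s_j$ hold credit at most $64\,\mathrm{SERV}(C)/\eta$.

Among the other pending clients of level $j$, choose a maximal set $M_j$ with pairwise distances greater than $4s_j$. A ball of radius $4s_j$ has diameter at most $\eta\sigma_j/8$. It holds less than $\delta$ pending credit of level $j$, since otherwise the last of those clients would have fired. The clients under consideration thus hold credit at most $\delta|M_j|$.

Let $Y$ consist of $C$ and all opened facilities. Let $\nu(s)$ be the largest size of an *$s$-separated* subset of $Y$, meaning one with pairwise distances greater than $s$. Fix an $8\sigma_j$-separated set $W\subseteq Y$ of size $\nu(8\sigma_j)$. For $q\in M_j$, choose $c_q\in C$ within $s_j$ of $q$. These points are $2s_j$-separated. We split $M_j$ into two classes.

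- *Clients with $d(c_q,W)>s_j$.* Adding their points $c_q$ to $W$ gives an $s_j$-separated set.
- *Clients with some $y_q\in W$ within $s_j$ of $c_q$.* The points $y_q$ are distinct. Since $q$ did not fire, $r_q<\delta$, and some opened facility $x_q$ is at distance exactly $r_q$ from $q$. Then $s_j<d(x_q,y_q)<2\sigma_j$. Adding the points $x_q$ to $W$ again gives an $s_j$-separated set.

In each class we added one new point per client. As $s_j\ge8\sigma_{j+g}$, it follows that
$$|M_j|\le2\big(\nu(8\sigma_{j+g})-\nu(8\sigma_j)\big).$$
The sum over $j$ telescopes to at most $2g|Y|\le2g(T+|C|)$. The total cost is therefore at most
$$T+2\delta T+2g\delta(T+|C|)+\frac{64\,\mathrm{SERV}(C)}\eta\le(1+4g\delta)\left(T+|C|+\frac{8\,\mathrm{SERV}(C)}{\eta\delta}\right),$$
where we used $g\ge2$. Substituting (5) completes the proof. ∎

PROOF OF THEOREMS 3.1 AND 3.3, DETERMINISTIC CASE. For Theorem 3.1(i), use the weights of Appendix C and $\eta=1/128$, so that $g=16$. Lemma 3.8(b) gives $T(C)+|C|\le H|C|$ with $H=12+\log m$. With $\delta=16/(\eta H)$, Lemma E.1 gives the ratio $(1+64\delta)H=\log m+O(1)$.

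This also proves part (ii) when $\log m\le L$. Otherwise take $\eta=(\log L)^2/L$ and $\delta=\varepsilon/(4g)$. Then $g=O(\log L)$ and $16/(\eta\delta)=o(L)$. Lemmas 3.8(a) and E.1 give the ratio $(1+\varepsilon+o(1))L$, and we let $\varepsilon\to0$ slowly.

For Theorem 3.3, take $\eta=1/128$, $\delta=\varepsilon/64$ and $w(c)=\sum_{i:\,c\in\mathcal S_i}2^{-\rho_i}$. By Lemmas 3.8(b) and E.1, the ratio against $\mathrm{OPT}(\mathcal S_i)$ is at most $(1+\varepsilon)\max\{12+\rho_i,\,O(1/\varepsilon)\}$. ∎

## F Lower Bounds: The Analysis

PROOF OF LEMMA 4.3. Place the root at 0. If a node $v$ of depth $j$ is at $z_v$, place its children at $z_v+i\Lambda^{-j-1}$ for $0\le i<\deg v$. Let $I_v$ be the open interval of length $\Lambda^{-j}$ centered at $z_v$. The intervals of the children are disjoint. They lie within distance $a\Lambda^{-j-1}$ of $z_v$, and inside $I_v$.

For a leaf with root path $v_0,\dots,v_e$, the input has rounds $j=0,\dots,e$. Round $j$ consists of $2\Lambda^j$ clients at $z_{v_j}$. There are at most $4\Lambda^h$ clients. A facility at the leaf serves the last round for free, and each earlier round at cost at most $2a/\Lambda$. This proves (a).

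Suppose the algorithm has no facility in $I_{v_j}$ at the end of round $j$. Then that round had service cost at least 1, and we record a *virtual* facility at $z_{v_j}$. The algorithm's cost is thus at least the number of real and virtual facilities.

At the end of round $j$, we keep a marker on a real or virtual facility in $I_{v_j}$. We move the marker only when it lies outside the current interval. The intervals are nested, so it never returns to an earlier position. The cost is therefore at least one plus the number of moves.

The position of the marker after round $j$ depends only on $v_0,\dots,v_j$ and the algorithm's coins. It lies in the interval of at most one child of $v_j$. A uniformly random child forces a move with probability at least $1-1/\deg v_j$, which proves (b). Against a deterministic algorithm, we always choose a child whose interval avoids the marker. This proves (c). ∎

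PROOF OF THEOREM 4.1. The advice consists of one singleton $\{z_v\}$ for each leaf. On every input of Lemma 4.3, both benchmarks are then at most $1+2ah/\Lambda$.

*(i)* Take the complete binary tree of height $\lfloor\log m\rfloor$. Apply parts (b) and (c) of the lemma, and let $\Lambda\to\infty$.

*(ii)* Fix $0<\varepsilon<1$, and put
$$a=\lceil1/\varepsilon\rceil+1,\qquad\Lambda=\lceil\log n\rceil,\qquad h=\left\lfloor\frac{\log(n/4)}{\log\Lambda}\right\rfloor.$$
For large $n$ we have $\Lambda\ge2a$ and $(1-o(1))L\le h\le L$. The inputs have at most $n$ clients, and the benchmark is at most $1+o(1)$.

Let $\xi=\min\{(\log m)/h,\ \log(a-1)\}$ and $b=\lfloor2^\xi\rfloor\le a-1$. Write
$$\xi=(1-\lambda)\log b+\lambda\log(b+1),\qquad0\le\lambda<1.$$
Take a tree of height $h$ in which $\lfloor\lambda h\rfloor$ levels have degree $b+1$ and the other internal levels have degree $b$. It has at most $2^{\xi h}\le m$ leaves. By Lemma 4.3(b), every algorithm has expected cost at least
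$$1+h\left(1-\frac1b\right)+\frac{\lfloor\lambda h\rfloor}{b(b+1)}\ \ge\ h\,\varphi(\xi).$$
Since $h\le L$, and $\varphi$ is increasing and at most 1,
$$\varphi(\xi)\ge\min\{\varphi(\log m/L),\,1-\varepsilon\}\ge(1-\varepsilon)\,\varphi(\log m/L).$$
Some fixed input attains at least the average cost. Letting $\varepsilon\to0$ slowly proves the randomized bound. For the deterministic bound, apply Lemma 4.3(c) to the complete binary tree of height $\min\{\lfloor\log m\rfloor,h\}$.

For the last claim, use the complete $a$-ary tree of height $h$. Lemma 4.3 applies to an algorithm holding any fixed advice. Its expected cost is at least $(1-\varepsilon)h$, while $\mathrm{OPT}\le1+o(1)$. ∎

PROOF OF THEOREM 4.2. Let $e_i=\lfloor2\rho_i\rfloor$ in the randomized case, and $e_i=\lfloor\rho_i\rfloor$ in the deterministic case. In both cases $\sum_is_i2^{-e_i}\ge1$.

List $s_i$ copies of each $e_i$ in nondecreasing order, and add the terms $2^{-e}$ in this order. Each partial sum is a multiple of the next term, and so is 1. Hence some prefix sums to exactly 1. By Kraft's theorem, this prefix is the list of leaf depths of a binary tree in which every internal node has two children. (To build the tree, repeatedly merge two deepest entries.)

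Apply Lemma 4.3 with $a=2$. Put each leaf $v$ into the set $\mathcal S_{i(v)}$ from which its depth came. Pad the sets to their prescribed sizes with arbitrary points. An algorithm with the stated guarantee would have expected cost at most $\rho_{i(v)}(1+4h/\Lambda)$ on $\mathcal P_v$.

In the randomized case, Lemma 4.3(b) gives expected cost at least $\mathbb E[1+e_{i(v)}/2]>\mathbb E[\rho_{i(v)}]$ for the random leaf $v$. In the deterministic case, Lemma 4.3(c) gives a leaf $v$ with cost at least $1+e_{i(v)}>\rho_{i(v)}$. The tree is finite and does not depend on $\Lambda$, so both cases yield a contradiction for large $\Lambda$. ∎
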